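# PairMix: Local Label Variations Reduce Long-tail Recognition to a Few Labels per Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** In test-agnostic long-tail recognition, the label distribution varies between deployments while the class-conditional distributions stay fixed. Methods for this task treat the variation as an obstacle. We show that it can replace almost all of the labels. Suppose that label distributions are drawn from an unknown meta-distribution with a nonsingular second-moment matrix, as is the case for every Dirichlet mixture. The learner sees two unlabeled inputs from each of polynomially many draws. Then, for arbitrary class-conditionals and any model class of finite Natarajan dimension, $n\ge1$ labels per class give expected balanced error at most
$$\frac{\sqrt{n+1}+1}{\sqrt{n+1}-1}\cdot\mathrm{OPT}+\varepsilon ,$$
where $\mathrm{OPT}$ is the best balanced error in the model class. The factor depends neither on the model class nor on the number of classes, and its order $1+\Theta(n^{-1/2})$ is optimal. For any label counts and any given test prior whose two largest entries are comparable, we determine the minimax excess risk over nonsingular meta-distributions up to a constant, given unlimited unlabeled data. We also treat unknown test priors of bounded skew. Nonsingularity is necessary: with fewer fixed priors than classes, no model-independent number of labels suffices. The results are statistical, and we do not claim an efficient algorithm.

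## 1 Introduction

Visual data are often long-tailed. A few head classes have thousands of labeled images, while a tail class may have two or five. Modern recognition models are large, so ordinary generalization bounds say little about such classes.

Test-agnostic recognition [2] adds a second difficulty: the test label distribution is unknown and may favor the tail. Yang et al. [1] model it as a draw from a mixture of Dirichlet distributions. The differences between components are the *global* variations, and the fluctuations inside a component are the *local* ones. Their method, DirMixE, trains one expert per component. The data term of its generalization bound still grows with the complexity of the model, so the shortage of tail labels remains.

We ask how many labels this setting really requires. The hierarchical model suggests a source of information that DirMixE does not use in training. When the frequency of a class fluctuates, the frequencies of all its inputs fluctuate together. Unlabeled inputs from past deployments therefore carry information about which inputs share a class. They need not identify the classes, since these may overlap arbitrarily and the meta-distribution is unknown. We show that identification is unnecessary. Our upper bounds assume exact label shift, a nonsingular meta-distribution and enough unlabeled pairs.

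First, we introduce PairMix, which fits a mixture of experts to unlabeled pairs. The labels are used only to compute one mean vector per class. We prove that $n$ labels per class give a balanced error within a factor $1+O(n^{-1/2})$ of the best model, up to an additive term that unlabeled data drive to zero. The factor is below 6 with one label per class, 3 with three labels, and 2 with eight.

Secondly, we treat arbitrary label counts $n_c$ and an arbitrary given test prior $\pi$ on $C$ classes. The excess risk is $O\big((C\sum_c\pi_c^2/n_c)^{1/2}\big)$, plus the additive term. The number of classes thus replaces the dimension of the model.

On top of this, we allow the test prior to be unknown. If its skew is bounded and some model has recall bounded away from $1/2$ from above on every class, an unlabeled test batch is enough to approach the best model for that prior.

Finally, we prove lower bounds that match the first two results in order, the second when the two largest entries of $\pi$ are comparable. We also show that nonsingularity is exactly the condition under which the label cost is independent of the model. Three fixed test priors fail this condition once $C\ge4$. Any amount of Dirichlet variation around them restores it.

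## 2 Related Work

**Test-agnostic Recognition.** Logit adjustment [3] corrects a model for a known test prior. SADE [2] and DirMixE [1] train several experts and weight them using unlabeled test data. Black-box shift estimation [4] estimates the prior from a confusion matrix. In these methods, unlabeled data adjust a predictor that was learned from labels.

**Learning from Unlabeled Mixtures.** With known class proportions, classifiers can be trained from several unlabeled datasets [5], [6]. For two classes the proportions are not needed: two different mixtures determine the balanced error up to an affine map [7], and similarity labels determine a boundary up to its orientation [8]. For more classes and unknown proportions, earlier work identifies the classes under structural conditions. These include joint irreducibility [9], anchor regions [10], and a single Dirichlet law with linearly independent class-conditionals [11]. Recent work [12] recovers latent classes from the simplex geometry of posteriors.

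**Few Labels after Unsupervised Learning.** Castelli and Cover [13] assume that the mixture components are known, so that labels only name them. Dan et al. [14] treat many classes with $O(C\log C)$ labels, given a learned mixture that satisfies a gap condition. Conditionally independent views are known to give low-dimensional linear features [15], [16], provided that the representation learner approximates a suitable conditional expectation.

Our setting has no anchors, no identifiability and no realizability. To our knowledge, Theorem 1 is the first multiclass guarantee in this generality with a per-class label count independent of both the model and $C$.

## 3 Problem Formulation

There are $C\ge2$ classes with arbitrary, unknown class-conditional distributions $P_1,\dots,P_C$ on $\mathcal X$. For a prior $\pi$, write $P_\pi=\sum_c\pi_cP_c$. The model class $\mathcal H$ consists of classifiers $h:\mathcal X\to[C]$ and has Natarajan dimension at most $d$, with $d\ge1$. We make the usual measurability assumptions.

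The labeled sample has $n_c\ge1$ independent draws from each $P_c$.

**Hierarchical Label Variations.** The learner also receives $M$ independent unlabeled pairs $(x_j,x_j')$, independent of the labeled sample. Each is generated as follows:

1. A prior $\pi^j$ is drawn from a meta-distribution $\mathcal E$.
2. The inputs $x_j,x_j'$ are drawn independently from $P_{\pi^j}$.

Neither $\mathcal E$ nor the $\pi^j$ are revealed. The two inputs of a pair may belong to different classes.

**Assumption 1 (Nonsingular Variation).** The matrix $\Gamma=\mathbb E_{\pi\sim\mathcal E}[\pi\pi^\top]$ satisfies $\Gamma\succeq\gamma I$ for a known $\gamma>0$.

**Remark 1 (Dirichlet Mixtures).** If $\pi\sim\mathsf{Dir}(\alpha)$ and $S=\sum_c\alpha_c$, then
$$\mathbb E[\pi\pi^\top]=\frac{\alpha\alpha^\top+\operatorname{diag}(\alpha)}{S(S+1)} .$$
A Dirichlet mixture with mean $\bar\pi$ and concentrations at most $S$ therefore has $\Gamma\succeq\operatorname{diag}(\bar\pi)/(S+1)$. For the meta-distribution used in [1], one may take $\gamma=1/(3C(S+1))$. This bound comes from the diagonal term, that is, from local variation.

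**Goal.** Let $a_c(h)=P_c(h(x)=c)$ be the recall on class $c$, and put
$$R_\pi(h)=1-\sum_c\pi_ca_c(h),\qquad \mathrm{OPT}_\pi=\inf_{h\in\mathcal H}R_\pi(h).$$
For the uniform prior $u$ we write $R$ and $\mathrm{OPT}$. We want to approach $\mathrm{OPT}_\pi$ with label counts that do not depend on $\mathcal H$. The target $\pi$ need not be drawn from $\mathcal E$.

## 4 PairMix

### 4.1 Preliminaries

Let $e_h(x)\in\mathbb R^C$ be the one-hot vector of $h(x)$. Let $V_h$ be the confusion matrix, with entries $(V_h)_{cy}=P_c(h(x)=y)$.

A *mixture of experts* $\nu$ is a finite list $g_1,\dots,g_K\in\mathcal H$ with probability weights $\nu_1,\dots,\nu_K$. It defines an embedding
$$\phi(x)=\big(\sqrt{\nu_1}\,e_{g_1}(x),\dots,\sqrt{\nu_K}\,e_{g_K}(x)\big)\in\mathbb R^{KC},\qquad\|\phi(x)\|=1 .$$
Let $\mu_c=\mathbb E_{P_c}\phi$, and let $F=[\sqrt{\nu_1}V_{g_1},\dots,\sqrt{\nu_K}V_{g_K}]$ be the matrix with rows $\mu_c^\top$.

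For a classifier $h$ and a linear *head* $B\in\mathbb R^{KC\times C}$, define the residual $r(x)=e_h(x)-B^\top\phi(x)$. Its pair losses are
$$L(\nu,h,B)=\mathbb E\langle r(x_1),r(x_1')\rangle,\qquad \hat L(\nu,h,B)=\frac1M\sum_{j=1}^M\langle r(x_j),r(x_j')\rangle .$$
Given the prior $\pi$, the two residuals are independent with mean $(V_h-FB)^\top\pi$. Hence
$$L(\nu,h,B)=\|\Gamma^{1/2}(V_h-FB)\|_F^2\ \ge\ \gamma\|V_h-FB\|_F^2. \tag{1}$$
A small pair loss thus shows, without labels, that the head reproduces the confusion matrix of $h$. The head need not agree with $h$ on individual inputs.

### 4.2 Learning from Pairs and Class Means

Fix $\varepsilon>0$ and put $\tau=C\gamma\varepsilon^2/3$.

**Unlabeled Stage.** Find a *certificate*. This is one mixture $\nu$ together with heads $(B_h)_{h\in\mathcal H}$ such that
$$\|B_h\|_F^2\le C\quad\text{and}\quad\hat L(\nu,h,B_h)\le2\tau\qquad\text{for all }h\in\mathcal H. \tag{2}$$
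Classifiers that agree on all $2M$ unlabeled inputs are given the same head. There are then finitely many distinct heads, so the optima below are attained. If no certificate exists, the output is arbitrary.

**Labeled Stage.** Let $\hat\mu_c$ be the average of $\phi$ over the labeled inputs of class $c$. Let $b_c(h)$ be column $c$ of $B_h$. Estimate the recall by
$$\hat a_c(h)=\langle\hat\mu_c,b_c(h)\rangle,$$
and let $\bar a_c(h)$ be this number clipped to $[0,1]$.

**Prediction.** For the balanced error and for a given prior $\pi$, respectively, output
$$\hat h\in\arg\max_{h\in\mathcal H}\sum_c\hat a_c(h),\qquad \hat h_\pi\in\arg\max_{h\in\mathcal H}\sum_c\pi_c\bar a_c(h).$$

## 5 Theoretical Analysis

All proofs are in the appendices. In Sections 5.1–5.3, Assumption 1 holds, $\delta\in(0,1)$, and
$$M\ \ge\ 6000\cdot\frac{d\ln(MC^2)+\ln(1/\delta)}{\gamma^2\varepsilon^4}. \tag{3}$$
The complexity of $\mathcal H$ enters only through this condition on unlabeled data.

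### 5.1 One Mixture Represents Every Model

**Proposition 1 (Certificates).** *With probability at least $1-\delta$ over the pairs, a certificate exists, and every certificate satisfies*
$$\|V_h-FB_h\|_F^2\le C\varepsilon^2\qquad\text{for all }h\in\mathcal H. \tag{4}$$

We call this the *good event*. In Theorems 1–3, expectations are taken over the remaining data, with the pairs fixed in the good event.

**Remark 2 (The Norm Budget).** A classifier represents itself through the identity head, whose squared norm is $C$. Proposition 1 says that a single mixture represents *all* of $\mathcal H$ within that same budget, however skewed $\mathcal E$ is. A reduction to $C$-dimensional features alone would leave a head with $C^2$ parameters. The norm bound removes the resulting factor $C$ from the label cost, and its exact constant yields the multiplicative guarantee below.

### 5.2 Generalization Ability of PairMix

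**Theorem 1 (A Few Labels per Class Suffice).** *Suppose that $n_c\ge n\ge1$ for all $c$. On the good event,*
$$\mathbb E\,R(\hat h)\ \le\ \Lambda_n\cdot\mathrm{OPT}+7\varepsilon,\qquad \Lambda_n=\frac{\sqrt{n+1}+1}{\sqrt{n+1}-1}.$$

In particular, one label per class gives arbitrarily small error when $\mathrm{OPT}=0$. In general, $O(\varepsilon^{-2})$ labels per class give excess error $O(\varepsilon)$.

For unequal counts and a general prior, define
$$\Phi(\pi)=\min_{T\subseteq[C]}\left\{\sum_{c\in T}\pi_c+\Big(C\sum_{c\notin T}\frac{\pi_c^2}{n_c}\Big)^{1/2}\right\}.$$
The set $T$ collects the classes that are cheaper to give up than to estimate.

**Theorem 2 (Every Test Prior).** *Let $\Delta_\pi=\sup_{h\in\mathcal H}\sum_c\pi_c|\bar a_c(h)-a_c(h)|$. On the good event, every prior $\pi$ satisfies*
$$\mathbb E\,\Delta_\pi\le\Phi(\pi)+\varepsilon\sqrt C\|\pi\|_2,\qquad R_\pi(\hat h_\pi)-\mathrm{OPT}_\pi\le2\Delta_\pi .$$

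**Remark 3 (Comparison with Labels Alone).** Uniform convergence on the labeled sample gives the rate $(d\sum_c\pi_c^2/n_c)^{1/2}$, up to logarithms. Even a linear classifier on $p$ frozen features has $d$ of order $pC$. Theorem 2 replaces $d$ by $C$ for any architecture. Averaging over an arbitrary test meta-distribution $\mathcal E'$ gives, by Jensen's inequality, a mean excess risk of at most
$$2\Big(C\sum_c\frac{\mathbb E_{\mathcal E'}[\pi_c^2]}{n_c}\Big)^{1/2}+2\varepsilon\sqrt C\,\mathbb E_{\mathcal E'}\|\pi\|_2 .$$

### 5.3 Test Time Generalization

Now let $\pi$ be unknown, and let the learner see $m$ further unlabeled draws from $P_\pi$. Some cost for indistinguishable classes is unavoidable: if $P_1=P_2$, unlabeled data cannot tell which of the two is more frequent. For $\beta\in(0,1/2]$, we measure this cost by
$$\omega_\beta=\inf_{h\in\mathcal H}\frac1C\sum_c\big(\tfrac12+\beta-a_c(h)\big)_+ .$$
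It vanishes if some model has recall at least $1/2+\beta$ on every class. Let $\mathcal P_\kappa$ be the set of priors with all entries at most $\kappa/C$. An exponential profile with imbalance ratio 100, in any class order, lies in $\mathcal P_5$.

**Theorem 3 (Unknown Test Prior).** *Suppose that $n_c\ge2n$ for all $c$, with $n\ge1$ an integer. Given $\kappa\ge1$ and $\beta$, there is a rule that outputs $\tilde h\in\mathcal H$ such that, on the good event, every $\pi\in\mathcal P_\kappa$ satisfies*
$$\mathbb E\,R_\pi(\tilde h)-\mathrm{OPT}_\pi\ \le\ \frac1\beta\left[\kappa\Big(\frac5{\sqrt n}+3\varepsilon+\omega_\beta\Big)+\sqrt{\frac Cm}\right].$$

### 5.4 Lower Bounds

An *ideal learner* is any randomized rule that receives the labeled sample and the exact law of the random distribution $P_\pi$, $\pi\sim\mathcal E$. It can simulate any number of unlabeled batches of any size. In each theorem below, $\mathcal X$ is finite and $\mathcal H$ contains all classifiers on $\mathcal X$. The learner's output is denoted by $h$.

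**Theorem 4 (The Factor Has Optimal Order).** *Let $\mathcal E$ be invariant under permutations of the classes, for example a symmetric Dirichlet law. Let $n_c=n$ for all $c$. For every ideal learner there is an instance with $\mathrm{OPT}>0$ and*
$$\mathbb E\,R(h)\ge\Big(1+\frac1{6\sqrt n}\Big)\mathrm{OPT}.$$

**Theorem 5 (The Rate $\Phi$ Is Minimax).** *Let $C\ge8$. Fix any counts $(n_c)$ and any prior $\pi$, and let $\rho$ be the ratio of the second largest entry of $\pi$ to the largest. There is a finite family of instances, each with a nonsingular $\Gamma$, such that every ideal learner has*
$$\mathbb E\,R_\pi(h)-\mathrm{OPT}_\pi\ge\rho\,\Phi(\pi)/512$$
*on at least one of them.*

When $\rho$ is bounded below, this matches Theorem 2 as $\varepsilon\to0$.

**Theorem 6 (A Few Fixed Priors Do Not Suffice).** *Let $\Gamma$ have rank $r<C$, and fix any counts $(n_c)$. There is a finite $\mathcal X$ such that every ideal learner has, for some class-conditionals,*
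$$\mathbb E\,R(h)-\mathrm{OPT}\ge\frac1{3C}\Big\lfloor\frac C{r+1}\Big\rfloor .$$

Theorems 1 and 6 together give a characterization.

**Corollary 1.** *Fix $\mathcal E$ and allow arbitrarily many unlabeled pairs. The following are equivalent:*

1. *$\Gamma$ is nonsingular.*
2. *Every positive balanced excess error is attainable in expectation with a number of labels that depends neither on the class-conditionals nor on the finite-dimensional class $\mathcal H$.*

**Remark 4 (Global and Local Variations).** If $\mathcal E$ is supported on a forward, a uniform and a backward prior, then $r\le3$. For large $C$, a worst-case excess error of about $1/12$ remains for every fixed label budget. Replacing the three points by Dirichlet components removes this floor.

Two inputs per draw are also necessary. With one input per draw, the data have the same law as under the single fixed prior $\mathbb E_{\mathcal E}[\pi]$, and Theorem 6 applies with $r=1$.

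### 5.5 Discussions

**Novelty of the Analysis.** The main step is to apply optimal experimental design to the confusion matrices of $\mathcal H$. These matrices cannot be observed, but identity (1) lets unlabeled pairs verify the resulting representation. Class means and heads then lie in a common unit ball. An accurate model forces the means close to its boundary, which makes their estimation variance small. This is why Theorem 1 is multiplicative.

**Existing Results Used in the Proof.** Lemma 1 is a regularized form of the Kiefer–Wolfowitz argument [17], and its normalization was suggested by Lewis's change of density [18]. Determinants of confusion matrices have earlier been used to cancel unknown label noise [19]. The prior estimator in Theorem 3 is a constrained form of [4]. We also use these standard facts:

- **(F1)** $\mathcal H$ induces at most $(MC^2)^d$ labelings of $M$ points [20, Lemma 29.4].
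- **(F2)** A function of independent variables with bounded differences $c_j$ is sub-Gaussian about its mean, with variance proxy $\sum_jc_j^2/4$. The maximum of $N$ centered sub-Gaussian variables with proxy $v$ has mean at most $\sqrt{2v\ln N}$ [21].
- **(F3)** Two laws with Hellinger affinity at least $7/8$ have total variation distance at most $\sqrt{1-(7/8)^2}<1/2$. Every test between them has average error probability at least $1/4$ [22].

**Limitations.** The search for a certificate ranges over all of $\mathcal H$, and we give no efficient implementation or experiments. The unlabeled cost (3) is polynomial but large, and we do not claim that it is optimal. Theorem 5 takes the worst case over meta-distributions, so a known Dirichlet law might allow better rates for very skewed priors.

## 6 Conclusion

Under exact label shift, local variation of the label distribution moves the whole cost of model complexity from labeled to unlabeled data. With $n$ labels per class, the optimal approximation factor for the balanced error is $1+\Theta(n^{-1/2})$. A model-independent label cost is possible exactly when the second-moment matrix of the meta-distribution is nonsingular. Finding certificates efficiently for deep models remains open.

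## Appendix A: Proof of Proposition 1

**Lemma 1.** *For every $\tau>0$ there is a mixture $\nu$ such that each $h\in\mathcal H$ has a head $B$ with $\|B\|_F^2\le C$ and $L(\nu,h,B)\le\tau$.*

*Proof.* Put $\lambda=\tau/C$, $U_h=\Gamma^{1/2}V_h$ and $W(G)=(\lambda I+G)^{-1}$. Let $\mathcal G$ be the closed convex hull of $\{U_hU_h^\top:h\in\mathcal H\}$. It is a compact set of positive semidefinite matrices, so some $G^*\in\mathcal G$ maximizes $\log\det(\lambda I+G)$.

The derivative at $G^*$ in the direction $U_hU_h^\top-G^*$ is nonpositive. Hence, for every $h$,
$$\operatorname{tr}\big(U_h^\top W(G^*)U_h\big)\le\operatorname{tr}\big(W(G^*)G^*\big)=C-\lambda\operatorname{tr}W(G^*)<C .$$
The $U_h$ are bounded, so $G\mapsto\sup_h\operatorname{tr}(U_h^\top W(G)U_h)$ is continuous on $\mathcal G$. This supremum is therefore at most $C$ at some finite convex combination $G=\sum_k\nu_kU_{g_k}U_{g_k}^\top$ near $G^*$. This defines $\nu$.

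Let $A=\Gamma^{1/2}F$ and $W=W(G)$, so that $AA^\top=G$. Given $h$, take $B=A^\top WU_h$. Then $U_h-AB=\lambda WU_h$. By (1),
$$\|B\|_F^2+\lambda^{-1}L(\nu,h,B)=\operatorname{tr}\big(U_h^\top W(G+\lambda I)WU_h\big)=\operatorname{tr}(U_h^\top WU_h)\le C .$$
Both terms on the left are nonnegative, which gives both claims. ∎

**Lemma 2.** *Under (3), with probability at least $1-\delta$, we have $|\hat L-L|\le C\gamma\varepsilon^2/3$ simultaneously for all $\nu$, all $h$ and all $B$ with $\|B\|_F^2\le C$.*

*Proof.* For $g,g'\in\mathcal H$, define
$$Z_{g,g'}=\frac1M\sum_je_g(x_j)e_{g'}(x_j')^\top-\mathbb E\big[e_g(x_1)e_{g'}(x_1')^\top\big],\qquad\eta=\sup_{g,g'}\|Z_{g,g'}\|_F .$$

*Step 1: Reduction to $\eta$.* Split $B$ into $C\times C$ blocks $B_1,\dots,B_K$. Put $g_0=h$, $D_0=I$ and $D_k=-\sqrt{\nu_k}B_k$. Then $r(x)=\sum_{k=0}^KD_k^\top e_{g_k}(x)$. By Cauchy–Schwarz, $\sum_k\|D_k\|_F\le\sqrt C+\|B\|_F\le2\sqrt C$. Therefore
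$$|\hat L-L|=\Big|\sum_{k,l}\operatorname{tr}\big(D_k^\top Z_{g_k,g_l}D_l\big)\Big|\le4C\eta .$$

*Step 2: Bounding $\eta$.* By symmetrization with independent signs $\sigma_j$,
$$\mathbb E\eta\le2\,\mathbb E\sup_{g,g'}\Big\|\frac1M\sum_j\sigma_je_g(x_j)e_{g'}(x_j')^\top\Big\|_F .$$
Condition on the pairs. By (F1), the supremum ranges over at most $(MC^2)^{2d}$ random variables. Each summand has norm one, so each variable has mean at most $M^{-1/2}$ and bounded differences $2/M$. By (F2),
$$\mathbb E\eta\le\frac{2+4\sqrt{d\ln(MC^2)}}{\sqrt M}\le6\sqrt{\frac{d\ln(MC^2)}M}.$$
Changing one pair changes $\eta$ by at most $\sqrt2/M$. So, with probability at least $1-\delta$,
$$\eta\le\mathbb E\eta+\sqrt{\frac{\ln(1/\delta)}M}\le\sqrt{\frac{37\,(d\ln(MC^2)+\ln(1/\delta))}M}\le\frac{\gamma\varepsilon^2}{12}.\qquad∎$$

*Proof of Proposition 1.* Work on the event of Lemma 2. The heads from Lemma 1 satisfy (2). Since $\hat L$ depends on $h$ only through its values on the unlabeled inputs, heads can be shared as required. Conversely, any certificate has $L\le3\tau=C\gamma\varepsilon^2$ for all $h$, and (1) gives (4). ∎

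## Appendix B: Proof of the Generalization Bounds

Fix the pairs in the good event, and hence the certificate. Put $\xi_c=\hat\mu_c-\mu_c$. The labeled sample is independent of $\phi$, and $\|\phi\|=1$. Thus
$$\mathbb E\|\xi_c\|^2=\frac{1-\|\mu_c\|^2}{n_c}. \tag{5}$$
The norm bound in (2) and the diagonal entries in (4) give
$$\sum_c\|b_c(h)\|^2\le C,\qquad\sum_c\big(\langle\mu_c,b_c(h)\rangle-a_c(h)\big)^2\le C\varepsilon^2. \tag{6}$$

### B.1 Proof of Theorem 1

Give $C$-tuples of vectors the inner product $\langle v,w\rangle_*=\frac1C\sum_c\langle v_c,w_c\rangle$. Write $\mu$, $\xi$ and $b(h)$ for the corresponding tuples. Then $\|\mu\|_*\le1$ and $\|b(h)\|_*\le1$. Define
$$\tilde R(h)=1-\langle\mu,b(h)\rangle_*,\qquad s=\tfrac12\big(1-\|\mu\|_*^2\big)\ge0 .$$
By (6), $|\tilde R(h)-R(h)|\le\varepsilon$. By (5), $\mathbb E\|\xi\|_*^2\le2s/n$. Moreover, every $h$ satisfies
$$\|b(h)-\mu\|_*^2\le1+\|\mu\|_*^2-2\langle\mu,b(h)\rangle_*=2\big(\tilde R(h)-s\big). \tag{7}$$

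Let $h^\circ$ minimize $\tilde R$, which takes finitely many values. Then $\tilde R(h^\circ)\le\mathrm{OPT}+\varepsilon$. By (7), we may define
$$X=\big(\tilde R(\hat h)-s\big)^{1/2},\qquad Y=\big(\tilde R(h^\circ)-s\big)^{1/2}.$$
Only $X$ depends on the labels. The choice of $\hat h$ gives $\langle\mu+\xi,\,b(\hat h)-b(h^\circ)\rangle_*\ge0$. With (7) and the triangle inequality, this yields
$$X^2-Y^2=\langle\mu,b(h^\circ)-b(\hat h)\rangle_*\le\langle\xi,b(\hat h)-b(h^\circ)\rangle_*\le\sqrt2\,\|\xi\|_*(X+Y).$$
Hence $X\le Y+\sqrt2\|\xi\|_*$. By Minkowski's inequality,
$$\mathbb E\tilde R(\hat h)=s+\mathbb EX^2\le s+\big(Y+2\sqrt{s/n}\big)^2 .$$

The right side is a quadratic form in $(Y,\sqrt s)$ with determinant $1$ and trace $2+4/n$. Its largest eigenvalue is $(1+\sqrt{n+1})^2/n=\Lambda_n$. Since $Y^2+s=\tilde R(h^\circ)$,
$$\mathbb ER(\hat h)\le\Lambda_n(\mathrm{OPT}+\varepsilon)+\varepsilon .$$
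Finally, $\Lambda_n\le\Lambda_1=3+2\sqrt2<6$. ∎

### B.2 Proof of Theorem 2

Fix $T\subseteq[C]$. For $c\in T$, use $|\bar a_c(h)-a_c(h)|\le1$. For $c\notin T$, clipping does not increase the error, so
$$|\bar a_c(h)-a_c(h)|\le\|\xi_c\|\,\|b_c(h)\|+|\langle\mu_c,b_c(h)\rangle-a_c(h)| .$$
Cauchy–Schwarz and (6) give
$$\Delta_\pi\le\sum_{c\in T}\pi_c+\Big(C\sum_{c\notin T}\pi_c^2\|\xi_c\|^2\Big)^{1/2}+\varepsilon\sqrt C\|\pi\|_2 .$$
Take expectations using Jensen's inequality and (5), then minimize over $T$. This proves the first claim. The second holds because $\hat h_\pi$ minimizes $1-\sum_c\pi_c\bar a_c(h)$, which is uniformly within $\Delta_\pi$ of $R_\pi(h)$. ∎

## Appendix C: Proof of Theorem 3

**The Rule.** Take two disjoint labeled samples with $n$ inputs per class. Compute the $\bar a_c$ from the first, and choose
$$g\in\arg\min_{h\in\mathcal H}\sum_c\big(\tfrac12+\beta-\bar a_c(h)\big)_+ .$$
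Let $\hat V$ be the empirical confusion matrix of $g$ on the second sample. Let $\hat t$ be the average of $e_g$ on the test batch. Choose
$$\hat\pi\in\arg\min_{q\in\mathcal P_\kappa}\|\hat V^\top q-\hat t\|_1,$$
and output $\tilde h=\hat h_{\hat\pi}$. Write $V=V_g$ and $v=\hat\pi-\pi$.

**Step 1: Conditioning of $V$.** By the choice of $g$,
$$\frac1C\sum_c\big(\tfrac12+\beta-a_c(g)\big)_+\le\omega_\beta+2\Delta_u .$$
The rows of $V$ sum to one, and $|v_c|\le\kappa/C$. Separating the diagonal from the other entries gives
$$\|V^\top v\|_1\ge\sum_c\big(2a_c(g)-1\big)|v_c|\ge2\beta\|v\|_1-2\kappa(\omega_\beta+2\Delta_u). \tag{8}$$

**Step 2: Sampling Errors.** Put
$$Z=\sup_{q\in\mathcal P_\kappa}\|(\hat V-V)^\top q\|_1,\qquad Z'=\|\hat t-V^\top\pi\|_1 .$$
The choice of $\hat\pi$ and the triangle inequality give $\|V^\top v\|_1\le2Z+2Z'$.

The classifier $g$ is independent of the second sample and of the test batch. Hence $\mathbb EZ'\le\sum_y\sqrt{(V^\top\pi)_y/m}\le\sqrt{C/m}$. By convexity,
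$$Z\le\frac\kappa C\max_{y\in\{0,1\}^C,\ z\in\{\pm1\}^C}y^\top(\hat V-V)z .$$
Each of these $4^C$ variables is centered and depends on $Cn$ independent inputs, with bounded differences $2/n$. So (F2) gives $\mathbb EZ\le\kappa\sqrt{2\ln4/n}\le2\kappa/\sqrt n$.

**Step 3: Excess Risk.** The entries of $v$ sum to zero and $\bar a_c\in[0,1]$. Replacing $\pi$ by $\hat\pi$ therefore changes each estimated risk by at most $\|v\|_1/2$. We also have $\Delta_\pi\le\kappa\Delta_u$ and $2\le1/\beta$. With (8),
$$R_\pi(\tilde h)-\mathrm{OPT}_\pi\le2\Delta_\pi+\|v\|_1\le\frac{3\kappa\Delta_u+\kappa\omega_\beta+Z+Z'}\beta .$$
Theorem 2 gives $\mathbb E\Delta_u\le n^{-1/2}+\varepsilon$, which completes the proof. ∎

## Appendix D: Proof of the Lower Bounds

In each construction, the instances are indexed by a sign vector $\sigma$, which we draw uniformly. The law of the random unlabeled distribution does not depend on $\sigma$, so only the labels carry information about it. Since $\mathcal H$ contains all classifiers, the excess risk is a sum of nonnegative terms, one for each point. A lower bound on its average over $\sigma$ holds for some $\sigma$. Mass that we leave unassigned goes to a point private to its class.

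### D.1 Proof of Theorem 4

Let $\theta=(8n)^{-1/2}$ and $J=\lfloor C/2\rfloor$. For $j\le J$ and $s=\pm1$, set
$$P_{2j-1}(j,s)=\frac{1+s\sigma_j\theta}2,\qquad P_{2j}(j,s)=\frac{1-s\sigma_j\theta}2 .$$
Flipping $\sigma_j$ exchanges two class-conditionals. By the symmetry of $\mathcal E$, this preserves the law of $P_\pi$. Every instance has $\mathrm{OPT}=J(1-\theta)/C$.

The flip affects $2n$ labeled inputs, and the two sample laws have affinity $(1-\theta^2)^n\ge7/8$. By (F3), the learner misses the best label at each point $(j,s)$ with probability at least $1/4$. Each miss costs at least $\theta/C$. The average excess risk is therefore at least
$$\frac{J\theta}{2C}\ge\frac\theta2\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{6\sqrt n}.\qquad∎$$

### D.2 Proof of Theorem 5

Assume $\rho>0$, and order the classes so that $\pi_1\ge\dots\ge\pi_C$.

**Step 1: An Allocation.** We find numbers $k_c\in[0,n_c]$, positive exactly when $\pi_c>0$, such that
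$$\sum_ck_c\le C,\qquad \Psi:=\sum_c\pi_c\sqrt{k_c/n_c}\ge\Phi(\pi)/2 .$$
If $\sum_{c:\pi_c>0}n_c\le C$, take $k_c=n_c$ on the support of $\pi$. Then $\Psi=1\ge\Phi(\pi)$.

Otherwise, choose $t>0$ so that the numbers $k_c=\min\{n_c,\,t^2\pi_c^2/n_c\}$ sum to $C$. Put $T=\{c:t\pi_c\ge n_c\}$ and $A=\sum_{c\notin T}\pi_c^2/n_c$. Then
$$\Psi=\sum_{c\in T}\pi_c+tA,\qquad C=\sum_{c\in T}n_c+t^2A\le t\Psi .$$
Thus $CA\le tA\Psi\le\Psi^2$, and $\Phi(\pi)\le2\Psi$.

**Step 2: Roles of the Classes.** Some residue class of indices modulo 8 contributes at least $\Psi/8$ to $\Psi$. Let $U$ be its members with $\pi_c>0$. Give each $c\in U$ a *rival* $c'$, equal to $c-1$ if $c>1$ and to $2$ if $c=1$. The rivals are distinct, lie outside $U$, and satisfy $\pi_{c'}\ge\rho\pi_c$.

Give each $c\in U$ its own $J_c=\lceil k_c/8\rceil$ *sites*. Let $J=\sum_{c\in U}J_c$, and let $c(j)$ be the owner of site $j$. Since $|U|\le(C+7)/8$, $J\le C/8+|U|$ and $C\ge8$, we have $2|U|+J+1\le C$. So we can select further classes $\ell_0,\dots,\ell_J$, called *helpers*.

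**Step 3: Class-conditionals.** Site $j$ consists of the two points $(j,\pm1)$. Put
$$w_c=\frac{\rho\pi_c}{2J_c},\qquad\theta_c=\sqrt{\frac{J_c}{8n_c}} .$$
Since $J_c\le n_c$, we have $\theta_c<1$. At a site $j$ owned by $c$, set
$$P_c(j,s)=\frac{w_c(1+s\sigma_j\theta_c)}{\pi_c},\qquad P_{c'}(j,s)=\frac{w_c}{\pi_{c'}} .$$
The assigned masses total $\rho$ and $\rho\pi_c/\pi_{c'}$, both at most one.

Fix $\chi>0$ with $2J\chi\le1$ and $2\chi\le\min_{c\in U}w_c$. Let $Q$ put mass $\chi$ on every site point and its remaining mass on one extra point. Let $\zeta_j$ be the signed measure with mass $s$ at $(j,s)$. Set
$$P_{\ell_0}=Q,\qquad P_{\ell_j}=Q+\chi\zeta_j .$$

**Step 4: Meta-distributions.** Let $t_j=\rho\theta_{c(j)}/(2J_{c(j)})$. For a prior $q$, the part of $P_q$ that depends on $\sigma$ is $\sum_j\sigma_jt_jq_{c(j)}\zeta_j$. With $\mathbf e_i$ the standard basis vectors, define
$$q^\sigma=q-\chi^{-1}\sum_j\sigma_jt_jq_{c(j)}\,(\mathbf e_{\ell_j}-\mathbf e_{\ell_0}).$$
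In instance $\sigma$, the correction cancels that part, so $P_{q^\sigma}$ does not depend on $\sigma$.

Draw $q$ uniformly from a small ball in the relative interior of the simplex. Choose the ball with coordinates on $U$ so small that every $q^\sigma$ is a probability vector. Let $\mathcal E^\sigma$ be the law of $q^\sigma$. The ball spans $\mathbb R^C$, and $q\mapsto q^\sigma$ is the identity plus a nilpotent linear map. Each $\mathcal E^\sigma$ therefore has a nonsingular second-moment matrix.

**Step 5: Excess Risk.** Let $c=c(j)$. Flipping $\sigma_j$ affects only the labeled inputs of class $c$. The affinity for one input is
$$1-\frac{\rho}{J_c}\Big(1-\sqrt{1-\theta_c^2}\Big)\ge1-\frac1{8n_c},$$
so the affinity for the whole sample is at least $7/8$.

At $(j,s)$, the $\pi$-weighted mass is $w_c(1+s\sigma_j\theta_c)$ for class $c$. It is $w_c$ for the rival and at most $w_c$ for every other class. Deciding whether to predict $c$ is thus a test of $\sigma_j$, and a wrong decision costs at least $w_c\theta_c$. By (F3), the average excess risk is at least
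$$\sum_{c\in U}\frac{2J_cw_c\theta_c}4=\frac\rho4\sum_{c\in U}\pi_c\theta_c\ge\frac\rho{32}\sum_{c\in U}\pi_c\sqrt{\frac{k_c}{n_c}}\ge\frac{\rho\Psi}{256}\ge\frac{\rho\,\Phi(\pi)}{512}.\qquad∎$$

### D.3 Proof of Theorem 6

Form $G=\lfloor C/(r+1)\rfloor$ disjoint blocks of $r+1$ classes. By a dimension count, each block supports a nonzero vector $z\in\ker\Gamma$. Then $\langle z,\pi\rangle=0$ almost surely. Scale $z$ so that $z_i=\|z\|_\infty=1$ for some $i$.

If $z$ is positive on the whole block, then $\pi_i=0$ almost surely, and we replace $z$ by $\mathbf e_i$. In either case the block contains some $l\ne i$ with $z_l\le0$. Let $z^+$ and $z^-$ be the positive and negative parts of $z$, and put
$$v^{\pm}=z^\pm+\tfrac12(1-|z_l|)\,\mathbf e_l .$$
These vectors are nonnegative, and every entry of $v^++v^-$ is at most one. They also satisfy
$$v_i^+=1,\qquad v_l^-\ge\tfrac12,\qquad\langle v^+,\pi\rangle=\langle v^-,\pi\rangle\ \text{ almost surely}.$$

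Let $N=\sum_cn_c$, and give each block $J=3N$ sites. At a site $j$ of the block, set
$$P_c(j,s)=v_c^{\,s\sigma_j}/J,\qquad s=\pm1 .$$
Then $P_\pi$ does not depend on $\sigma$, almost surely.

At least $GJ-N\ge2GJ/3$ sites contain no labeled input. Given the data, the sign of such a site is uniform. The best classifier earns balanced accuracy at least $3/(2JC)$ from its two points. The learner's conditional expected accuracy there is at most $\|v^++v^-\|_\infty/(JC)\le1/(JC)$. The average excess risk is therefore at least
$$\frac{2GJ}3\cdot\frac1{2JC}=\frac G{3C}.\qquad∎$$
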